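# Separating Learning from Long and Short Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk on $\{0,1\}^n$ forgets its starting point after about $n\log n$ steps. We ask whether a learner who sees labelled examples along the walk loses anything if the walk is restarted much less often than that. The answer is yes, at every polynomial scale. For every polynomial $L\ge n$ we give a concept class that is exactly identifiable from one walk of length $(1+o(1))L$, but is not even weakly learnable in polynomial time from independent walks of length $L$. This holds under any one of several standard assumptions, including hardness of learning parity with noise. One-way functions suffice if exact identification is relaxed to error $n^{-\Omega(1)}$. With the same relaxation, $n\sqrt L$ extra steps give a separation under the quadratic residuosity assumption, while $O(\sqrt{L\log n})$ extra steps never do.

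## 1 Introduction

Correlated examples are thought to help a learner because they allow the labels of nearby points to be compared. Along a rapidly mixing walk, examples that are far apart in time are essentially independent. One might therefore expect that a long walk can be replaced by many independent pieces, each comfortably longer than the mixing time.

We show that no fixed polynomial length makes this replacement valid. A single walk of length $1.01\,n^{100}$ can teach an efficient learner something that no polynomial number of walks of length $n^{100}$ can.

### 1.1 Background

The Random Walk model on the hypercube is due to Bartlett, Fischer and Höffgen [4]. Bshouty *et al.* [7] showed that DNF formulas are efficiently learnable in it. Their algorithm also works in the Noise Sensitivity model, which supplies only independent pairs of correlated examples. Recently, Cornacchia, Mikulincer and Mossel [8] showed that gradient descent can learn juntas from differences between consecutive examples.

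The closest work to ours is that of Elbaz, Lee, Servedio and Wan [9]. They proved that if one-way functions exist, then random walks are more powerful than independent uniform examples. Their learner keeps two consecutive examples, waits for the walk to mix, and repeats. Thus their theorem separates walks of length $0$ from walks of length $1$.

Awasthi, Feldman and Kanade [3] gave separations by query radius for local membership queries. Tu, Frostig and Soltanolkotabi [15] studied restarts in regression, where they can improve statistical rates. We know of no earlier computational separation in the Random Walk model between two lengths beyond the mixing time.

### 1.2 Our Results

An *$L$-episode* is a labelled walk of $L$ steps from a uniform starting point. All lengths are polynomially bounded, polynomial-time computable functions of $n$, and are at least $n$.

**Definition 1.** A concept class *separates $L$ from $L'$ with error $\epsilon$* if the following hold.

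1. No polynomial-time algorithm weakly learns the class from independent $L$-episodes.
2. Some polynomial-time algorithm, given one $L'$-episode of any concept in the class, either outputs a circuit with error at most $\epsilon$ or reports failure. It fails with probability at most $1/10$.

**Theorem 1.** *If one-way functions exist, there is a constant $\gamma>0$ such that, for every $L$, some class separates $L$ from $\lceil(1+n^{-\gamma})L\rceil$ with error $n^{-\gamma}$.*

Our main result removes the error. It uses encryption that remains secure when the bits of a single message depend on individual bits of the key (Definition 2). Such encryption follows from each of the LPN, LWE, decisional Diffie–Hellman and quadratic residuosity assumptions.

**Theorem 2.** *If, in addition, projection secure encryption exists, then Theorem 1 holds with error $0$. In particular, the class is PAC learnable from the longer episodes and in the Random Walk model.*

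Two consequences follow from Fact 1 below. First, withholding $n\log^2 n$ consecutive examples once every $n^{100}$ steps can make a Random Walk learnable class unlearnable. Second, the Random Walk model is strictly stronger than the Noise Sensitivity model. Indeed, a pair with correlation $\eta$ forms the endpoints of a walk of $\mathrm{Poisson}(n\ln(1/\eta))$ steps, so $n^2$-episodes simulate every noise rate.

Finally, we locate the smallest increase in length that can matter, up to a factor of $n$.

**Theorem 3.** *(a) Under the quadratic residuosity assumption, for every $L$ some class separates $L$ from $L+\lceil n\sqrt L\rceil$ with error $n^{-\Omega(1)}$.*

*(b) If $L'\le L+O(\sqrt{L\log n})$, then an $L'$-episode of any concept can be simulated from $L$-episodes, to within statistical distance $\eta$, in time $\mathrm{poly}(n,1/\eta)$.*

All our concepts have polynomial-size circuits, so these separations are computational. We leave open whether the error in Theorem 1 or Theorem 3(a) can be made arbitrarily small under the stated assumptions.

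Section 2 gives preliminaries. Sections 3, 4 and 5 prove Theorems 1, 2 and 3 respectively.

## 2 Preliminaries

### 2.1 Notation

We write $[k]=\{1,\dots,k\}$, and $\langle\cdot,\cdot\rangle$ for the inner product over $\mathbb F_2$. The base of $\log$ is two. An event holds *overwhelmingly* if it fails with probability $n^{-\omega(1)}$. Throughout, $n$ is sufficiently large.

### 2.2 Learning Models

We use the updating walk of [7, 9], in which each step picks a uniform coordinate and flips it with probability $1/2$. Error is measured under the uniform distribution. A *weak learner* must, for every target, achieve error at most $1/2-1/\mathrm{poly}(n)$ with probability at least $1/\mathrm{poly}(n)$.

**Fact 1** (see [9]). *Up to negligible statistical distance, the position of the walk is uniform and independent of everything that happened at least $n\log^2 n$ steps earlier.*

**Fact 2.** *Let $m\ge n^{\Omega(1)}$, and consider a walk of $\mathrm{poly}(n)$ uniformly random flips on $\{0,1\}^m$.*

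*(a) It returns to its start with probability at most $2/m$. The same bound holds for the probability that a given flip reaches a previously visited vertex.*

*(b) Its expected number of visits to any fixed set of $\mathrm{poly}(n)$ vertices is $O(1)$.*

*Proof.* A return after $2i$ flips requires the flips to pair off by coordinate, so its probability is at most $(2i-1)!!/m^i$. By Cauchy–Schwarz this bounds every $2i$-step transition probability, and by averaging it bounds every longer one. Take $i$ to be a large constant. Then times from $2i$ onward contribute $o(1/m)$ in both parts. Earlier times contribute $1/m+O(1/m^2)$ in (a) and $O(1)$ in (b). The second claim in (a) follows by reversing time. ∎

Call a random concept *$L$-hiding* if the following holds for every polynomial $T$. Given $T$ independent $L$-episodes and $T$ further uniform *test points*, the labels of the test points are computationally indistinguishable from random bits.

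A class that contains an $L$-hiding random concept with probability at least $1/2$ is not weakly learnable from $L$-episodes, since checking a weak learner's hypothesis on the test points would give a distinguisher. In hiding proofs, we regard the test points as the starting points of $T$ additional episodes.

### 2.3 Background from Cryptography

Security is against polynomial-size circuits, with security parameter $k=n^{\Theta(1)}$. One-way functions yield pseudorandom functions $f_r$ with $k$-bit seeds and any polynomial input and output lengths [10, 11]. We use the same letter $f$ for all these lengths.

A *projection* is a map $\phi(s)$ in which each output bit is $0$, $1$, $s_i$ or $1-s_i$ for some $i$.

**Definition 2.** Consider a private-key encryption scheme with $k$-bit keys, messages of any polynomial length, and deterministic decryption with negligible error. It is *projection secure* if, for every projection $\phi$ of polynomial output length and a freshly generated key $s$, the single ciphertext $\mathrm{Enc}_s(\phi(s))$ is indistinguishable from an encryption of as many zeros.

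Such schemes exist under decisional Diffie–Hellman [5], LPN or LWE [2], and quadratic residuosity [6]; see [1].

The *quadratic residuosity assumption* concerns a random $k$-bit product $N$ of two primes congruent to $3$ modulo $4$. It states that, given $N$, a uniform square in $\mathbb Z_N^*$ is indistinguishable from the negative of one. The group of squares has odd order.

## 3 A Partial Separation

### 3.1 A first attempt

One could scatter shares of a secret over the cube so thinly that an $L$-episode collects too few. This fails because a learner can pool shares from different episodes. Attribute-based encryption prevents such pooling by giving each user an independently randomized sharing [14]. Here, however, the concept is a fixed function, and a point carries no record of which episode reached it.

We instead mask shares with local pseudorandom bits, and let the labels reveal *differences* between masks. An uninterrupted walk can chain these differences and express all its shares in terms of one unknown mask. A restart introduces a new unknown.

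### 3.2 Sending messages to the walk

All our constructions use the following variant of the first construction considered in [9].

Fix an integer constant $b\ge1$, and let $k$ be the largest power of two with $k^{4b+4}\le n$. Put $D=k^{b+1}$ and $w=kD$. An input consists of a string $y$ with $k\le|y|\le k^b$, a string $z$ whose length is a multiple of $D$, and fewer than $D$ unused bits. Then $|z|\ge n/2$ and
$$w|y|/n\le n^{-1/2}\le k^{-4}.$$

Tag the coordinates of $z$ with the elements of $\mathbb F_2^{\log D}$, using each equally often. Let $\mathrm{ind}(z)\in\{0,\dots,D-1\}$ be the XOR of the tags of its nonzero coordinates. Given a $k^b$-bit *message* $m_y$ for each $y$, with $m_y[0]=0$, and uniform seeds $\rho,\sigma$, define
$$g(y,z)=\begin{cases} f_\rho(y)\oplus m_y[\mathrm{ind}(z)]&\text{if }\mathrm{ind}(z)<k^b,\\ f_\sigma(y)&\text{otherwise.}\end{cases}\tag{1}$$
A learner who knows $\sigma$ can achieve error at most $1/k$.

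**Fact 3.** *Suppose the hiding experiment is indistinguishable from an efficient experiment in which $\rho,\sigma$ are used only as the two seeds displayed in (1). Then $g$ is $L$-hiding.*

*Proof.* Replace $f_\rho,f_\sigma$ by truly random functions. Overwhelmingly, the $y$-part of each test point occurs in no other episode, so its label is a fresh random bit. ∎

Divide an episode into consecutive *windows* of $w$ steps. A window is *quiet* if no coordinate of $y$ flips in it.

**Lemma 1.** *Let $c$ be an integer constant with $L'\le n^{c/2}$. With probability $1-o(1)$, an $L'$-episode has the following properties.*

*(a) Every window shows every value of $\mathrm{ind}$. Hence each quiet window reveals its message $m_y$.*

*(b) The values of $y$ in successive quiet windows are within Hamming distance $c$. Every value of $y$ in the episode is within distance $c$ of one of them.*

*Proof.* Each step reaches a prescribed index with probability at least $1/(4D)$. A window therefore misses it with probability at most $\exp(-k/4)$, which gives (a).

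A given stretch of $(c+2)w$ steps contains more than $c$ flips of $y$ with probability $O(n^{-(c+1)/2})$. So with probability $1-o(1)$ no such stretch does. Then one of any $c+1$ consecutive windows is quiet, and (b) follows. ∎

Fix a block of $m\ge k$ coordinates of $y$. A flip in the block is *useful* if it gives the block a new value and the next $2w$ steps leave $y$ unchanged. Useful flips produce distinct values, each held throughout a quiet window. By Fact 2, a given flip at least $2w$ steps before the end fails to be useful with probability at most
$$2/m+n^{-1/2}.\tag{2}$$

### 3.3 A partial separation

Let $d=k^4$. The string $y$ consists of a *clock* $v\in\{0,1\}^{k^5}$ and $k^2d$ disjoint blocks called *carriers*. These are grouped into *strands* $S_{ij}$, for $i\in[k]$ and $j\in[d]$, of $k$ carriers each.

A carrier has an *address* $u\in\{0,1\}^k$ and a *dial* of $k^2$ coordinates, named by the elements of $\mathbb F_2^{2\log k}$. Its *dial value* $a$ is the XOR of the names of its nonzero dial coordinates. The carrier is *active* if $u$ has even weight. Dials and inactive carriers will matter only in Section 4.

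The key consists of independent uniform $k$-bit strings $s,\sigma,\rho,\kappa,r_1,\dots,r_k$. An active carrier $C\in S_{ij}$ holds the one-bit *token* $f_{r_i}(C,u,a)$.

Let $\mu=Lk^5/(2n)$ be the expected number of clock flips in an $L$-episode, and set
$$p=(d-k^3/2)/\mu,$$
rounded to a multiple of $2^{-k}$. The value $f_\kappa(v)$ supplies a vector $\alpha(v)\in\mathbb F_2^d$ and a $k$-bit fraction in $[0,1)$. We call $v$ *marked* if that fraction is below $p$.

The message $m_y$ has the following fields in fixed positions, with inapplicable fields set to zero.

1. The *header* $(\kappa,\ s\oplus\sigma)$.
2. For each pair of active carriers in the same strand, a *link*: the XOR of their tokens.
3. If $v$ is marked and every strand has an active carrier, the *shares* $s_i\oplus\langle\alpha(v),t_i\rangle$ for $i\in[k]$. Here $t_i\in\mathbb F_2^d$ lists the tokens of the first active carriers of $S_{i1},\dots,S_{id}$.

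Both $y$ and $m_y$ fit with $b=9$. The concept is given by (1).

A *phase* of an episode is a vector $\theta\in\mathbb F_2^d$ such that $\langle\alpha(v),\theta\rangle=1$ for every marked clock value $v$ that it visits.

**Lemma 2.** *Overwhelmingly, over $\kappa$ and the walk, an $L$-episode has a phase.*

*Proof.* The event is efficiently testable, so we may treat $f_\kappa$ as truly random. Each step reaches a new marked value with probability at most $pk^5/(2n)$. Thus the number of marked values visited is stochastically at most one plus a binomial variable of mean $p\mu$. By a Chernoff bound, it exceeds $d-k$ with probability $\exp(-\Omega(k^2))$. At most $d-k$ uniform vectors in $\mathbb F_2^d$ are linearly independent except with probability $2^{-k}$, and then the equations for $\theta$ are solvable. ∎

**Lemma 3.** *The random concept is $L$-hiding.*

*Proof.* Replace each $f_{r_i}$ by a truly random function. Overwhelmingly, every episode has a phase and no carrier has the same address in two episodes. Condition on such walks and on $\kappa,s$.

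For each episode, take a phase $\theta$ and add $s_i\theta_j$ to every token of $S_{ij}$ that occurs in that episode. This preserves the joint distribution of the tokens. It leaves the links unchanged, and turns each share into
$$s_i\oplus\langle\alpha(v),t_i\oplus s_i\theta\rangle=\langle\alpha(v),t_i\rangle.$$
Now $s$ occurs only in $s\oplus\sigma$, which can be replaced by an independent uniform string. Fact 3 applies. ∎

**Lemma 4.** *Given one episode of length $L'=\lceil(1+1/k)L\rceil$, a polynomial-time algorithm recovers the header and $s$ with probability $1-o(1)$ over the key and the walk. It never gives a wrong answer.*

*Proof.* The algorithm reads the message of each quiet window that shows all indices. It treats the links and shares as linear equations in the tokens and the bits of $s$. It outputs $s$ if the equations determine it, and otherwise reports failure.

Assume the conclusions of Lemma 1. Every example is uniform, so overwhelmingly each strand has more than $c$ active carriers at all times. Hence, for any two successive quiet windows, each strand has an active carrier with the same contents in both. The links therefore determine the XOR of any two tokens of that strand seen in quiet windows. It follows that, for one unknown $t_i^*\in\mathbb F_2^d$, the equations determine
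$$s_i\oplus\langle\alpha(v),t_i^*\rangle\tag{3}$$
for every marked $v$ seen in a quiet window.

The number of clock flips in the first $L'-2w$ steps is binomial with mean $\mu'\ge(1+1/k-2k^{-4})\mu$, where $\mu\ge k^5/2$. By Chebyshev's inequality, it is at least $(1-k^{-2})\mu'$ with probability $1-o(1)$. By (2) and Markov's inequality, with probability $1-o(1)$ at most $k^{-2}\mu'$ of these flips are not useful. So quiet windows show at least $(1+1/k-3/k^2)\mu$ distinct clock values.

Suppose $f_\kappa$ is truly random. The expected number of marked values among these is at least $d+k^3/3$, so overwhelmingly there are $d+k+1$ of them, say $v_0,\dots,v_{d+k}$. The vectors $\alpha(v_\ell)\oplus\alpha(v_0)$ for $\ell\ge1$ span $\mathbb F_2^d$ except with probability $2^{-k}$. Expressing $\alpha(v_0)$ in terms of them gives a set of *odd* size whose vectors $\alpha(v_\ell)$ sum to zero.

The existence of such a set is efficiently testable, so it also holds with probability $1-o(1)$ for the real $f_\kappa$. Summing (3) over the set gives $s_i$. ∎

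*Proof of Theorem 1.* Let $\mathcal G$ consist of the concepts whose keys make Lemma 4 succeed with probability at least $9/10$. By Markov's inequality, a random key qualifies with probability $1-o(1)$, so Lemma 3 gives hardness. The learner obtains $\sigma$ from $s$ and the header, and outputs $f_\sigma(y)$. Since $k=\Theta(n^{1/40})$, we may take $\gamma=1/41$. ∎

## 4 A Full Separation

The learner above cannot predict the labels that carry messages. In [9], a similar difficulty is resolved by repeating the construction on smaller and smaller regions. That method does not apply here, because our links must be readable all along the walk.

We instead let $s$ unlock the entire key. This creates a cycle: the seeds $r_i$ hide $s$, and $s$ hides the seeds. The proof of Lemma 3 then fails at its first step.

### 4.1 The Concept Class $\mathcal G'$

Generate $s$ as the key of a projection secure scheme, and replace the header by
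$$\big(\kappa,\ \mathrm{Enc}_s(\sigma,\rho,r_1,\dots,r_k)\big).$$
The ciphertext is sampled once, as part of the key of the concept. Choose the constant $b\ge9$ large enough that the message fits. Everything else is unchanged. Let $\mathcal G'$ consist of the concepts for which decryption is correct and the algorithm of Lemma 4 succeeds with probability at least $9/10$.

### 4.2 Short Episodes Do Not Suffice to Learn $\mathcal G'$

Following Hazay *et al.* [12], we introduce two seeds for each secret bit, and generate random-looking inputs on which both seeds give the same labels. The new difficulty is that our inputs must form entire walks, including their occasional returns to earlier states. We achieve this by steering the dials, in the spirit of steganographic sampling [13].

Let $\Delta=(\Delta_1,\dots,\Delta_k)$ be Boolean functions of triples $(C,u,a)$. An episode is *aligned* with $\Delta$ if it has a phase $\theta$ such that
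$$\Delta_i(C,u,a)=\theta_j$$
whenever a carrier $C\in S_{ij}$ is active with address $u$ and dial value $a$.

**Lemma 5.** *For every polynomial $T$, some polynomial-time algorithm, given $\kappa$ and oracle access to $\Delta$, outputs $T$ unlabelled $L$-episodes with the following properties when $\Delta$ is truly random.*

*(a) For every $\kappa$, the output is distributed exactly as $T$ independent walks.*

*(b) For uniform $\kappa$, all the episodes are overwhelmingly aligned with $\Delta$.*

*Proof.* The *skeleton* of a walk records everything outside the dials, together with the times at which each dial has a flip. A *run* of a carrier is a maximal time interval with no flip in its dial.

Given the skeleton, the dial values on all runs are independent and uniform. Conversely, a walk with the right distribution can be rebuilt from the skeleton and such values. Choose each initial dial uniformly subject to its first value, and pass from $a$ to $a'$ by flipping the coordinate named $a\oplus a'$.

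For one carrier in one episode, join two even addresses if they occur in the same run. Call the connected components *clusters*. Each run that contains an even address belongs to exactly one cluster.

The algorithm samples $T$ ordinary walks and computes a phase $\theta$ for each from its skeleton. For each cluster $U$ of a carrier $C\in S_{ij}$, it computes
$$G_U=\{a:\ \Delta_i(C,u,a)=\theta_j\text{ for all }u\in U\}.$$
It gives up, and outputs the original walks, in any of these cases:

1. Some episode has no phase.
2. Some carrier has the same address in two episodes.
3. Some cluster has more than $k^{5/4}$ runs.
4. Some $G_U$ has fewer than $k^{5/4}$ elements.

Otherwise, for each $U$ it picks a uniform injection from the set of dial values on the runs of $U$ into $G_U$. It applies this injection to those runs and rebuilds the walks. The results are aligned.

To prove (a), condition on skeletons that avoid cases 1–3. The sets $G_U$ depend on disjoint entries of $\Delta$. Condition also on their sizes, which determine whether case 4 occurs. The $G_U$ are then independent uniform subsets of those sizes, independent of the dial values. Thus each injection is a uniform injection into the set of *all* dial values. Applying such an injection to an independent uniform sequence preserves its distribution.

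To prove (b), note that cases 1 and 2 have negligible probability, as in Lemma 3. For the other cases, fix a carrier and an episode. A *stay* is a maximal interval with no address flip. Follow the carrier for $L+1$ stays, continuing past the end of the episode as necessary.

The numbers of dial flips in these stays are independent of each other and of the addresses. Each is at least $\ell$ with probability $(k/(k+1))^\ell$. So overwhelmingly every stay meets at most $k\log^2k$ runs. By Fact 2, no address has more than $\log k$ stays, except with the negligible probability $(L+1)(2/k)^{\log k}$.

Fix an address sequence with this last property. Form a multigraph on the even addresses, with an edge for each stay at an odd address, joining its predecessor to its successor. The degrees are at most $2\log k$. Call an edge *open* if its stay has no dial flip. Edges are open independently with probability $1/(k+1)$, and every cluster is connected by open edges.

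Put $h=\lfloor(\log k)/2\rfloor$. A cluster with more than $h$ addresses contains an open tree with $h$ edges. Counting trees by their depth-first traversals bounds the probability of this by
$$(L+1)(2\log k)^{2h}k^{-h},$$
which is negligible. So overwhelmingly each cluster has at most $h$ addresses and at most $k\log^4k<k^{5/4}$ runs. For such a cluster, $|G_U|$ is binomial with mean at least $k^22^{-h}\ge k^{3/2}$. A Chernoff bound handles case 4. ∎

**Lemma 6.** *The random concept of Section 4.1 is $L$-hiding.*

*Proof.* We modify the hiding experiment in four steps.

First, generate the walks by Lemma 5, with $\Delta$ truly random and independent of the key. This does not change the distribution.

Second, choose fresh seeds $r_i'$ and set $\Delta_i=f_{r_i}\oplus f_{r_i'}$. The seeds $r_i'$ are used nowhere else, so $\Delta$ is pseudorandom even given the key. Hence the change is undetectable. Alignment is efficiently testable, so it still holds overwhelmingly.

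Third, write $r_{i,s_i}=r_i$ and $r_{i,1-s_i}=r_i'$. These $2k$ seeds are uniform and independent of $s$, and $\Delta_i=f_{r_{i,0}}\oplus f_{r_{i,1}}$. Compute all links and shares with $(0,r_{i,0})$ in place of $(s_i,r_i)$. On aligned episodes this changes no label. The claim is trivial if $s_i=0$. If $s_i=1$, every token of $S_{ij}$ in the episode changes by $\theta_j$. The links are therefore preserved, and each share changes by $1\oplus\langle\alpha(v),\theta\rangle=0$.

At this point $s$ is used only in the ciphertext
$$\mathrm{Enc}_s(\sigma,\rho,r_{1,s_1},\dots,r_{k,s_k}).$$
For fixed values of the seeds, its plaintext is a projection of $s$. So, fourth, we may replace it by an encryption of zeros. Fact 3 now applies. ∎

### 4.3 One Long Episode Suffices to Learn $\mathcal G'$

*Proof of Theorem 2.* The proof of Lemma 4 works for any distribution of $s$, any $b\ge9$, and any header containing $\kappa$. Hence a random concept lies in $\mathcal G'$ with probability $1-o(1)$, and Lemma 6 gives hardness.

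The learner recovers the header and $s$, and decrypts. It then knows the entire key and outputs a circuit equal to the target. We may take $\gamma=1/(4b+5)$. Since failures are reported, repetition gives any desired confidence. In the Random Walk model, the learner lets the walk mix between attempts. ∎

## 5 A Finer Separation

So far the number of shares required is the dimension of the mask, and that dimension is limited by the length of a message. Quadratic residuosity lets a short link relate two very long masks. The threshold on the number of shares can then be much larger, and so much sharper.

### 5.1 The Concept Class $\mathcal G''$

Let $L'=L+\lceil n\sqrt L\rceil$, choose $c$ as in Lemma 1, and use Section 3.2 with $b=c+2$ and $|y|=k$.

A value $y$ is *hit* if the walk visits some $(y,z)$ with $\mathrm{ind}(z)=D-1$. Let $R_t$ be the number of values hit by time $t$, and put
$$B=\big\lceil \mathbb E R_L+\sqrt L\log n\big\rceil+k.$$

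The key consists of a modulus $N$ as in Section 2.3, uniform squares $q_1,\dots,q_B\in\mathbb Z_N^*$, and seeds $\sigma,\rho,\kappa,r$. Let $(\alpha(y),\beta(y))=f_\kappa(y)\in\{0,1\}^B\times\{0,1\}^k$, and let $K_y=f_r(y)$ be an integer in $[0,2^{3k})$. Working modulo $N$, define
$$h_y=\prod_j q_j^{\alpha_j(y)},\qquad Z_y=(-1)^{\langle\beta(y),\sigma\rangle}h_y^{K_y}.$$
For $0<Z<N$, write $|Z|=\min(Z,N-Z)$. The *sign* of $Z$ is the bit indicating whether $Z>N/2$.

The message $m_y$ contains $N$, $B$ and $\kappa$. For each $y'$ within distance $c$ of $y$, it also contains
$$K_{y'}-K_y,\qquad h_{y'},\qquad |Z_{y'}|.$$
This takes $O(k^{c+1})$ bits. The concept is given by (1), except that when $\mathrm{ind}(z)=D-1$ the label is the sign of $Z_y$.

**Lemma 7.** *Overwhelmingly $R_L\le B-k$, and with probability $1-o(1)$ we have $R_{L'}\ge B+2k$.*

*Proof.* Given the first $t$ steps, the expectation of $R_L$ is $R_t+\varphi_t-\psi_t$. Here $\varphi_t$ is the expected number of values hit at times $t+1,\dots,L$, and $\psi_t$ is the expected number of these already hit by time $t$.

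Fact 2(b) gives $\psi_t=O(1)$. By symmetry, $\varphi_t$ depends on the history only through the current index. It varies with that index by $O(1)$, because the next flip in $z$ makes the index uniform, and fewer than one flip of $y$ is expected before then. So the Doob martingale of $R_L$ has bounded differences. By Azuma's inequality, overwhelmingly $|R_L-\mathbb ER_L|\le\sqrt L\log n$.

Steps $L+1,\dots,L'-2w$ contain $(1/2-o(1))k\sqrt L$ flips of $y$ in expectation. By Chebyshev's inequality, (2) and Markov's inequality, at least $k\sqrt L/3$ of them are useful with probability $1-o(1)$. By Lemma 1(a), each useful flip gives a new hit. Since $k\sqrt L/3>2\sqrt L\log n+3k+1$, the lemma follows. ∎

### 5.2 Short Episodes Do Not Suffice

We need a version of a lemma of Brakerski and Goldwasser [6], and include its proof.

**Fact 4.** *For a uniform integer $K\in[0,2^{2k})$ and uniform $\theta\in\{0,1\}^B$, the tuples $(q_j,q_j^K)_j$ and $(q_j,(-1)^{\theta_j}q_j^K)_j$ are indistinguishable given $N$.*

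*Proof.* Put $u_j=(-1)^{\theta_j}q_j$. By quadratic residuosity, $(u_j)_j$ is indistinguishable from $(q_j)_j$, even given $\theta$. The squares form a group of odd order less than $2^k$, so the parity of $K$ is nearly independent of its residue modulo that order. Hence
$$(q_j,q_j^K)_j\approx(u_j,(-1)^{\theta_jK}q_j^K)_j\approx(u_j,(-1)^{\theta_j(K+1)}q_j^K)_j.$$
The last tuple equals $(u_j,(-1)^{\theta_j}u_j^K)_j$. Replace $u_j$ by $q_j$ once more. ∎

**Lemma 8.** *The random concept of Section 5.1 is $L$-hiding.*

*Proof.* Replace $f_r$ by a truly random function. For each episode, let $V$ be the set of strings within distance $c$ of one of its values of $y$. These sets have polynomial size and are overwhelmingly disjoint.

For each episode, add a common uniform $K\in[0,2^{2k})$ to all $K_y$ with $y\in V$. This changes the distribution by at most $|V|2^{-k}$. The differences in the messages are unaffected, so $K$ enters only through the elements $q_j^K$.

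Apply Fact 4 to one episode at a time. Each $Z_y$ is multiplied by $(-1)^{\langle\alpha(y),\theta\rangle}$, with a fresh $\theta$ for each episode. This preserves $|Z_y|$ and adds $\langle\alpha(y),\theta\rangle$ to its sign.

By Lemma 7, overwhelmingly each episode hits at most $B-k$ values. As in Lemma 2, their vectors $\alpha(y)$ are overwhelmingly linearly independent. The signs of the hit values can therefore be replaced by independent random bits, and this covers test points of index $D-1$. Since $|Z_y|$ does not depend on $\sigma$, the argument of Fact 3 covers the remaining test points. ∎

### 5.3 One Long Episode Suffices

**Lemma 9.** *Given one $L'$-episode, a polynomial-time algorithm recovers $\sigma$ with probability $1-o(1)$ over the key and the walk. It never gives a wrong answer.*

*Proof.* Let $y_0$ be the initial value of $y$. By Lemma 1, the messages reveal $K_y-K_{y_0}$, $h_y$ and $|Z_y|$ for every value $y$ in the episode. For each hit value the sign is known too, so the learner can compute
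$$W_y=Z_y\,h_y^{K_{y_0}-K_y}=(-1)^{\langle\beta(y),\sigma\rangle}h_y^{K_{y_0}}.$$

By Lemma 7 and pseudorandomness, with probability $1-o(1)$ the vectors $(\alpha(y),\beta(y))$ of the hit values span $\mathbb F_2^{B+k}$. Choose a basis among them. As an integer matrix it has odd determinant $\delta$. For each $i\in[k]$, its adjugate gives integers $\lambda_y$ of polynomial length such that, over $\mathbb Z$,
$$\sum_y\lambda_y\alpha(y)=0,\qquad\sum_y\lambda_y\beta(y)=\delta e_i,$$
where $e_i$ is the $i$-th unit vector. Then $\prod_yW_y^{\lambda_y}=(-1)^{\sigma_i}$. The learner reports failure if it lacks a basis or any required message. ∎

*Proof of Theorem 3(a).* Let $\mathcal G''$ consist of the concepts on which this algorithm succeeds with probability at least $9/10$. A random concept qualifies with probability $1-o(1)$, so Lemma 8 gives hardness. The hypothesis $f_\sigma(y)$ has error at most $2/k$. ∎

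### 5.4 Smaller Increases Do Not Help

*Proof of Theorem 3(b).* Choose which of the $L'$ steps are to be flips, and let $F$ be their number. Except with probability $\eta/2$, we have $F\le L/2+t$, where $t=O(\sqrt{L\log(n/\eta)})$.

Suppose $t\le L/4$. By the standard estimate for binomial coefficients, an $L$-episode contains at least $F$ flips with probability at least
$$2^{-O(1+t^2/L)}/(L+1)=1/\mathrm{poly}(n/\eta).$$
So $\mathrm{poly}(n/\eta)$ draws find such an episode, except with probability $\eta/2$. Keep its first $F$ flips and insert idle steps at the chosen positions. The starting point and the flipped coordinates are uniform and independent given the number of flips, so the result has the required distribution.

If $t>L/4$, then $1/\eta=2^{\Omega(n)}$, and there is time to collect the whole truth table. ∎
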